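# Learnable Aggregation Without Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which rules for aggregating arbitrarily many hypotheses preserve learnability. Like a large-margin vote, a rule may be undefined on some vote profiles. Bounds that do not depend on the number of voters are usually explained by a margin: a small random committee predicts the outcome. We show that this is not necessary. We construct a monotone, label-symmetric voting rule that maps every class of DS dimension $d$ to a class of DS dimension $O(d\log^3(2d))$, regardless of the numbers of voters and labels. For two labels the bound is $O(d)$. Yet, under a suitable distribution of votes, every committee of at most a small constant fraction of the voters is independent of the outcome. The same rule can increase the Littlestone dimension exponentially. The proof combines secret sharing on algebraic curves with the polynomial method for the Kakeya problem.

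We also give two characterizations. Over a finite label set, a rule preserves learnability if and only if, on every sample where the voters have bounded dimension, boundedly many of them determine the outcome. Over an infinite label set, a label-symmetric rule preserves learnability if and only if it satisfies an alternation condition.

**Keywords:** Closure properties, Margins, Multiclass learning, Polynomial method

## 1. Introduction

Boosting and other ensemble methods predict by aggregating many hypotheses from a simple class $\mathcal H$. If $\mathcal H$ is binary and has VC dimension $d$, a fixed function of $T$ hypotheses yields a class of dimension $O(dT\log T)$, and this is tight in general (Blumer et al., 1989; Eisenstat and Angluin, 2007). The margin theory of Schapire et al. (1998) removes the dependence on $T$: majority votes with margin $\gamma$ can be learned from about $d/\gamma^2$ examples, however many voters take part. The reason is that a random committee of about $1/\gamma^2$ voters usually agrees with the whole ensemble.

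The multiclass setting is more delicate. Brukhim, Hanneke and Moran (2023) sought a boosting guarantee that is independent of the number of labels as well. They observed that even a simple function of two hypotheses can destroy learnability, and asked which aggregations preserve finiteness of the DS dimension. Since a boosted ensemble can be arbitrarily large, we study this question with no bound on the number of voters and no assumption that the voters are treated alike.

**Question.** Which aggregation rules preserve learnability, however many hypotheses they combine? If a rule keeps the dimension nearly linear, must a small committee be able to predict its outcome?

We answer the first question for all rules over finitely many labels, and for all label-symmetric rules over infinitely many labels. The answer to the second question is no. We construct a voting rule that keeps the dimension nearly linear, although even committees of linear size may carry no information about its outcome. The rule generalizes because a set that contains half of a low-degree curve through every point of a space must be large.

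### 1.1. Main results

An *aggregation rule* is a partial function $G$ from finite tuples of labels, called *profiles*, to labels. For $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, it defines the partial class

$$G(\mathcal H)=\{x\mapsto G(h_1(x),\dots,h_T(x)) : T\ge1,\ h_1,\dots,h_T\in\mathcal H\}.$$

A *quorum rule* specifies, for each $T$, a possibly empty family of pairwise intersecting nonempty subsets of $[T]$, called quorums. It outputs $z$ if all members of some quorum vote $z$, and is undefined otherwise. A two-thirds majority is an example. Quorum rules are monotone, treat all labels alike, and make sense over every label set.

**Theorem 1** *There are constants $c,C>0$ and a quorum rule $G$ with the following properties.*

1. ***Generalization.*** *For every label set $\mathcal Y$, finite or infinite, and every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of DS dimension at most $d$, where $d\ge1$,*
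$$d_{DS}(G(\mathcal H))\le Cd\log^3(2d).$$
*If $|\mathcal Y|=2$, the bound is $Cd$.*

2. ***No margin.*** *For infinitely many $T$ there are distributions $\pi_0,\pi_1$ on $\{0,1\}^T$ with identical marginals on every set of at most $cT$ voters, such that $G$ equals $b$ on the support of $\pi_b$. The outcome remains $b$ after any $cT$ votes are changed.*

3. ***Online cost.*** *For each such $T$ there is a binary class $\mathcal H$ of Littlestone dimension at most $\log T+12$ for which $G(\mathcal H)$ has Littlestone dimension at least $cT$.*

Under the uniform mixture of $\pi_0$ and $\pi_1$, every binary function of at most $cT$ voters has error exactly $1/2$. Hence $G$ is not a weighted vote of such functions with any positive margin. Item 3 shows that no argument that applies equally to online learning can prove item 1. The theorem is statistical, and we do not claim an efficient algorithm for learning $G(\mathcal H)$.

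To state the characterizations, let $\Phi_G(d)$ be the supremum of $d_{DS}(G(\mathcal H))$ over all classes of DS dimension at most $d$. We say that $G$ *preserves learnability* if $\Phi_G(d)<\infty$ for all $d$. A finite matrix of labels is *admissible* if $G$ is defined on each row. Its rows represent examples and its columns represent voters. Its *dimension* is the DS dimension of its set of columns.

**Theorem 2** *Let $\mathcal Y$ be finite. For every aggregation rule $G$, the following are equivalent.*

1. *$G$ preserves learnability.*
2. *For every $t$ there is $s$ such that, in every admissible matrix whose columns each change value at most $t$ times from top to bottom, the outcome changes at most $s$ times.*
3. *For every $d$ there is $\gamma>0$ such that every admissible matrix of dimension at most $d$ has a distribution on its columns under which any two rows with different outcomes disagree with probability at least $\gamma$.*
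4. *For every $d$ there is $r$ such that every admissible matrix of dimension at most $d$ has at most $r$ columns whose entries determine the outcome on its rows.*

*If $|\mathcal Y|=2$ and $\Phi_G$ is polynomially bounded, one may take $r=2^d\,\mathrm{poly}(d)$.*

Thus, with finitely many labels, committees do account for learnability, provided that their size may depend on $d$. Theorem 1 shows that size $\Omega(2^d)$ can be necessary even when $\Phi_G$ is linear.

A rule is *neutral* if it commutes with every permutation of the labels. We name two of the labels $0$ and $1$. A column is *right* on a row if its entry equals the outcome of that row.

**Theorem 3** *Let $\mathcal Y$ be infinite and let $G$ be neutral. Then $G$ preserves learnability if and only if for all $d,t$ there is $s$ with the following property. In every admissible matrix of dimension at most $d$ with outcome sequence $(01)^s$, some column is right on a subsequence of rows with outcomes $(01)^t$.*

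This condition can hold even when the accuracy of the best voter tends to zero (Proposition 11).

### 1.2. Related work

Closure under a fixed number of voters has also been studied for the Littlestone dimension and private learning (Alon et al., 2020; Ghazi et al., 2021), and for the fat-shattering dimension (Attias and Kontorovich, 2021). Those bounds grow with the number of voters. Alon et al. (2021) use general aggregation rules for boosting. Item 3 of Theorem 2 is close to their idea of separating oppositely labeled pairs.

For multiclass boosting, see Brukhim et al. (2021) and Brukhim, Hanneke and Moran (2023). Corollary 18 of the latter states that large-margin plurality votes preserve finite DS dimension. This does not hold for margins below $1/2$ (Section 6.2), and we do not rely on it. We do use their procedure for turning a weak learner into a list learner. The combination of lists with the Natarajan dimension is due to Brukhim et al. (2022). Labels that identify their hypothesis appear in Daniely et al. (2015).

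Our quorums come from the algebraic-geometric version (Chen and Cramer, 2006) of the secret sharing scheme of Shamir (1979). The analysis descends from the proof of the finite field Kakeya conjecture by Dvir (2009) and its extension to curves by Dvir and Wigderson (2011). Lemma 6 is the multiplicity argument of Dvir et al. (2013), applied to curves of growing genus over one fixed field.

The proofs of Theorems 2 and 3 adapt classical tools. Bounding alternations on a Ramsey-homogeneous sequence is standard in model theory (Simon, 2015). Combining the minimax theorem with dual nets underlies $(p,q)$-theorems (Matoušek, 2004), and a similar argument gives the compression scheme of Moran and Yehudayoff (2016).

## 2. Background

Logarithms are in base two unless written $\ln$. All dimension bounds are taken to be at least one.

### 2.1. Dimensions

Two words in $\mathcal Y^n$ are *$i$-neighbors* if they differ exactly at coordinate $i$. A finite nonempty set $B\subseteq\mathcal Y^n$ is a *pseudo-cube* if each of its elements has an $i$-neighbor in $B$ for every $i$. The *DS dimension* $d_{DS}$ of a class is the largest $n$ for which its restriction to some $n$ points contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). Its finiteness characterizes multiclass PAC learnability (Brukhim et al., 2022).

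The *Natarajan dimension* $d_N$ is defined in the same way using products of two-element sets. In that case we say that the points are *N-shattered*. Always $d_N\le d_{DS}$, and for two labels both equal the VC dimension. The *Littlestone dimension* of a binary class is the largest depth of a complete binary tree, with points at its internal nodes, such that the labels along each branch are realized by some concept. For a partial class, these definitions use only concepts that are defined on all the points in question.

Fixing one coordinate of a pseudo-cube to a value that occurs leaves a pseudo-cube in the other coordinates. By induction, an $n$-dimensional pseudo-cube has at least $2^n$ elements. We also use three known results.

- **Natarajan's lemma** (Natarajan, 1989). A class on $n$ points, with at most $k$ labels at each point and Natarajan dimension at most $d$, has at most $(nk^2)^d$ elements.
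- **Disambiguation** (Alon et al., 2022). For a partial binary class of VC dimension at most $d$ on $n\ge2$ points, there is a set of $2^{O(d\log^2n)}$ total functions containing an extension of each concept.
- **Optimal sample complexity** (Pabbaraju, 2026). In the realizable setting, a class of DS dimension at most $d$ can be learned to any constant error and confidence from $O(d)$ examples.

### 2.2. Preserving learnability

Our definition asks for a bound that is uniform over all classes of a given dimension. This is equivalent to asking that $d_{DS}(G(\mathcal H))$ be finite for each individual class of finite DS dimension (Appendix A).

Repeating a row of a matrix does not increase its dimension, and neither does permuting the labels separately in each row. For a neutral rule, both operations also preserve admissibility.

## 3. From Weak Learning to the DS Dimension

Our arguments first bound the Natarajan dimension. With infinitely many labels this does not suffice, but a weak learner closes the gap. The following lemma is a quantitative form of the approach of Brukhim et al. (2022).

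**Lemma 4** *Let $B\subseteq\mathcal Y^n$ be a pseudo-cube with $d_N(B)\le D$. Suppose that a learner, for every $f\in B$ and every distribution on $[n]$, attains expected accuracy at least $\alpha>0$ from $m$ independent examples labeled by $f$. Then, with $p=\lceil6/\alpha\rceil$,*
$$3n/4\le16mp+D\log(np^2).$$

**Proof** We build a list of labels at each coordinate, starting from empty lists. A coordinate $i$ is *missed* if $f(i)$ is outside its list. Repeat the following $p$ times. Read $f$ at $16m$ independent uniform coordinates. If at least $m$ of them are missed, give the first $m$ missed examples to the learner and add its predictions to the lists.

Let $u$ be the fraction of missed coordinates before a step. If $u\ge1/16$, the learner is called with probability at least $1/2$, and its examples are independent and uniform on the missed coordinates. So in all cases $u$ decreases in expectation by at least $(\alpha/2)(u-1/16)$. After $p$ steps,
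$$\mathbb E u\le 1/16+e^{-3}\le1/8.$$
Fix the randomness so that the average of $u$ over $f\in B$ is at most $1/8$. The lists now depend only on $f|_K$, for a fixed set $K$ of at most $16mp$ coordinates.

Partition $B$ according to $f|_K$, the set of missed coordinates, and the values on that set. By Natarajan's lemma, each part has at most $(np^2)^D$ elements.

For $i\notin K$, consider a maximal set of words of $B$ that agree outside $i$. It has at least two members, and they share the same lists. Those not missed at $i$ lie in one part. A member therefore lacks an $i$-neighbor in its own part only if it is missed at $i$, or is the only member that is not. The number of such members is at most twice the number missed at $i$. Hence, on average, a word has neighbors in its own part in at least $n-|K|-n/4$ directions.

On the other hand, if $f$ is uniform in a part $A$, the chain rule for entropy gives
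$$\log|A|=H(f)\ge\sum_iH(f_i\mid f_{-i}).$$
The sum is at least the expected number of directions in which $f$ has a neighbor in $A$. Combining the bounds proves the lemma. ■

## 4. A Voting Rule Without Margins

Fix $q=2^{12}$ and $\delta=10^{-6}$. Choose a basis $\beta_1,\dots,\beta_{12}$ of $\mathbb F_q$ over $\mathbb F_2$ whose sum is $1$. The *bits* of a field element are its coordinates in this basis, so adding $1$ flips all its bits.

We use two facts about function fields.

- For each $g\in\{64,64^2,\dots\}$ there is a function field over $\mathbb F_q$ of genus at most $g$ with at least $63g$ rational places (Garcia and Stichtenoth, 1996).
- In a function field of genus $g_0$, the Riemann–Roch space $L(A)$ of a divisor $A$ has dimension $\deg A+1-g_0$ whenever $\deg A\ge2g_0-1$. For a rational place $Q$, a nonzero element of $L(DQ)$ has at most $D$ zeros, counted with multiplicity (Stichtenoth, 2009).

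The elements of $L(DQ)$ play the role of polynomials of degree at most $D$, and the other rational places are evaluation points. Function fields supply arbitrarily many evaluation points while $q$ stays fixed.

For each such $g$, set $N=40g$, choose distinct rational places $Q_\infty,Q_0,Q_1,\dots,Q_N$, and let
$$L_g=L(5gQ_\infty).$$
This is an $\mathbb F_q$-vector space that contains the constants. Let $I=[N]\times[12]$. For $P\in L_g$ and $i=(a,\ell)\in I$, let $c_i(P)$ be the $\ell$-th bit of $P(Q_a)$.

**Definition 5 (The rule $G$)** *There are $T=24N=960g$ voters, arranged in pairs $(i,0),(i,1)$ for $i\in I$. For every $P\in L_g$ with $P(Q_0)=1$, let*
$$W_P=\{(i,c_i(P)):i\in I\}.$$
*The quorums are the sets obtained from some $W_P$ by deleting at most $\delta|I|$ voters. For other values of $T$ there are no quorums.*

Any two quorums intersect. Indeed, if $P(Q_0)=P'(Q_0)=1$, then $P+P'+1$ is nonzero and has at most $5g$ zeros. So for at least $35g$ indices $a$, the elements $P(Q_a)$ and $P'(Q_a)$ agree in some bit. Thus $|W_P\cap W_{P'}|\ge35g>2\delta|I|$.

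### 4.1. Small committees

For $R\in L_g$ with $R(Q_0)=b\in\{0,1\}$, define the binary profile $w^R$ by
$$w^R(i,1)=c_i(R),\qquad w^R(i,0)=1-c_i(R).\tag{1}$$
The function $P=R+1+b$ satisfies $P(Q_0)=1$, and every voter in $W_P$ votes $b$. Hence $G(w^R)=b$, and this remains true after any $\delta|I|=\delta T/2$ votes are changed.

**Proof** [Proof of Theorem 1, item 2] Let $\pi_b$ be the distribution of $w^R$, for $R$ uniform in $L_g$ subject to $R(Q_0)=b$. The votes of any $3g=T/320$ voters depend only on the values of $R$ on a set $A$ of at most $3g$ places among $Q_1,\dots,Q_N$.

The divisor $5gQ_\infty-Q_0-\sum_{Q\in A}Q$ has degree at least $2g-1$. By Riemann–Roch, the kernel of evaluation on $A\cup\{Q_0\}$ has codimension $|A|+1$ in $L_g$, so this evaluation map is onto. The values of $R$ on $A$ are therefore uniform in $\mathbb F_q^A$ for both values of $b$. We may take $c=\delta/2$. ■

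In particular, consider the matrix whose rows are all the profiles $w^R$. Its dimension is at most $d=\lfloor\log T\rfloor$, and no $2^d/320$ columns determine its outcome. This is the lower bound mentioned after Theorem 2.

Item 3 of Theorem 1 is proved in Appendix B. The idea is that, once an outcome has been revealed, each voter can locally convert its share of that secret into a share of a new one.

## 5. Generalization Bound

In this section we prove item 1 of Theorem 1. Suppose that $G(\mathcal H)$ shatters $n$ points. Each labeling then gives a curve in $\mathbb F_q^n$ that passes through that labeling at $Q_0$. At many other places, the curve is approximately described by a constant number of hypotheses. A Kakeya bound shows that these curves cannot all be confined to a small set.

### 5.1. A Kakeya bound

Say that a set $S\subseteq\mathbb F_q^n$ *reaches* a point $b\in\mathbb F_q^n$ if, for some $g$, there is $R\in L_g^n$ with $R(Q_0)=b$ and with $R(Q_a)\in S$ for at least $N/2=20g$ indices $a\in[N]$. Different points may use different values of $g$.

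**Lemma 6** *If $S$ reaches every point of $\mathbb F_q^n$, then $|S|\ge2^n$. If $S$ reaches every point of $\{0,1\}^n$, then $|S|\ge2^{\lfloor n/12\rfloor}$.*

We use the following facts about polynomials in $n$ variables (Dvir et al., 2013). A polynomial vanishes to order $m$ at a point if and only if all its Hasse derivatives of order less than $m$ vanish there. This amounts to $\binom{m+n-1}{n}$ linear conditions. In that case, each Hasse derivative of order $j<m$ vanishes there to order at least $m-j$. Finally, a nonzero polynomial that vanishes to order $u$ at every point of $\mathbb F_q^n$ has degree at least $uq$.

**Proof** Fix a positive integer $u$, and set $D=uq-1$ and $m=u+uq/4$. Suppose that a nonzero polynomial $\phi$ of degree at most $D$ vanishes to order $m$ on $S$.

Let $\psi$ be a Hasse derivative of $\phi$ of order less than $u$, and let $R$ witness that $S$ reaches $b$. Then $\psi(R)\in L(5gDQ_\infty)$. Whenever $R(Q_a)\in S$, expanding $\psi$ around $R(Q_a)$ shows that $\psi(R)$ has a zero of order at least $m-u$ at $Q_a$. Its number of zeros is thus at least
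$$20g(m-u)=5guq>5gD.$$
So $\psi(R)=0$, and evaluating at $Q_0$ gives $\psi(b)=0$.

It follows that $\phi$ vanishes to order $u$ everywhere, which contradicts $D<uq$. Since no such $\phi$ exists, there must be at least as many linear conditions as coefficients:
$$|S|\binom{m+n-1}{n}\ge\binom{D+n}{n}.$$
Letting $u\to\infty$ gives $|S|\ge\big(q/(1+q/4)\big)^n\ge2^n$.

For the second claim, split the coordinates into blocks of twelve and discard the remainder. Map each block $(v_1,\dots,v_{12})$ to $\sum_\ell\beta_\ell v_\ell$. This map is $\mathbb F_q$-linear and sends $\{0,1\}^n$ onto $\mathbb F_q^{\lfloor n/12\rfloor}$. By linearity, the image of $S$ reaches every point, and the first claim applies. ■

### 5.2. Two labels

**Lemma 7** *There is an absolute constant $C_1$ such that, if $\mathcal F\subseteq\{0,1\}^n$ and $G(\mathcal F)$ contains $\{0,1\}^n$, then $n\le C_1\log(2|\mathcal F|)$.*

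**Proof** We define a small set $S$ that depends only on $\mathcal F$, and show that it reaches every $f\in\{0,1\}^n$.

*The set $S$.* Let $r=\delta^{-3}$. Consider an average $\nu\in[0,1]^n$ of $r$ members of $\mathcal F$, together with twelve more members $h_1,\dots,h_{12}$. Repetitions are allowed. Call $x\in[n]$ *decided* if $|\nu_x-1/2|>2\delta$. Define the *guess* $\sigma\in\mathbb F_q^n$ by
$$\sigma_x=\begin{cases}\mathbb 1[\nu_x>1/2]&\text{if $x$ is decided},\\ \sum_\ell h_\ell(x)\beta_\ell&\text{otherwise.}\end{cases}$$
Let $S$ consist of all vectors within Hamming distance $\eta n$ of some guess, where $\eta=194\delta$. Writing $H_2$ for binary entropy,
$$\log|S|\le(r+12)\log|\mathcal F|+(H_2(\eta)+12\eta)n\le(r+12)\log|\mathcal F|+n/24.\tag{2}$$

*A single row.* Fix $f$ and an ensemble from $\mathcal F$ whose outcome is $f$. Let $w_x$ be its profile at $x$, let $\mu_x$ be the average vote in this profile, and write $b=f(x)$. There is $P_x\in L_g$ with $P_x(Q_0)=1$ such that $w_x(i,c_i(P_x))=b$ for all but a $\delta$ fraction of the pairs $i\in I$. Call the pairs that satisfy this equality *good*.

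Set $R_x=P_x+1+b$, so that $R_x(Q_0)=b$. A good pair either votes $(b,b)$ or is split. For a good split pair, checking the two values of $b$ gives
$$w_x(i,1)=c_i(R_x).\tag{3}$$
If a fraction $v_x$ of the pairs vote $(b,b)$, then
$$(2b-1)(\mu_x-1/2)\ge(v_x-\delta)/2.$$
This has two consequences.

- **(a)** If $|\mu_x-1/2|>\delta$, then $f(x)=\mathbb 1[\mu_x>1/2]$.
- **(b)** If $|\mu_x-1/2|\le3\delta$, then $v_x\le7\delta$, so (3) fails for at most $8\delta|I|=96\delta N$ pairs.

*The curve.* Let $\nu$ be the average of $r$ voters drawn independently and uniformly from the ensemble. By Chebyshev's inequality, each $x$ satisfies $|\nu_x-\mu_x|>\delta$ with probability at most $\delta$. Fix a choice of $\nu$ with at most $\delta n$ such *exceptional* points.

For each decided $x$, replace $R_x$ by the constant $f(x)$. Then $R=(R_x)_{x\in[n]}\in L_g^n$ still satisfies $R(Q_0)=f$. For $a\in[N]$, let $\sigma^a$ be the guess formed from $\nu$ and the twelve voters $((a,\ell),1)$, $\ell\in[12]$.

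Let $x$ be non-exceptional. If it is decided, (a) gives $\sigma^a_x=R_x(Q_a)$ for every $a$. If it is not, (b) gives this equality for all but $96\delta N$ indices $a$. The Hamming distance between $\sigma^a$ and $R(Q_a)$ is therefore at most $97\delta n$ on average over $a$. By Markov's inequality, $R(Q_a)\in S$ for at least half of the indices.

Thus $S$ reaches every $f$. Lemma 6 and (2) give
$$n/12-1\le(r+12)\log|\mathcal F|+n/24,$$
which proves the lemma. ■

### 5.3. Any number of labels

**Proof** [Proof of Theorem 1, item 1] Suppose first that $\mathcal Y$ is binary and that $G(\mathcal H)$ shatters $n\ge d$ points. Lemma 7 and Sauer's lemma give $n\le C_1(1+d\log(en/d))$, so $n=O(d)$.

Now let $\mathcal Y$ be arbitrary, and suppose that $G(\mathcal H)$ N-shatters $n\ge2$ points. At each point, rename the two witnessing labels $0$ and $1$, and regard all other labels as undefined. This turns $\mathcal H$ into a partial binary class of VC dimension at most $d$. Let $\mathcal F$ be a disambiguation with $\log|\mathcal F|=O(d\log^2n)$.

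Replacing each voter by an extension in $\mathcal F$ does not change the votes of a winning quorum. So $G(\mathcal F)$ contains $\{0,1\}^n$, and Lemma 7 gives
$$d_N(G(\mathcal H))=O(d\log^2(2d)).\tag{4}$$

It remains to supply the weak learner for Lemma 4. Let $f$ belong to a pseudo-cube realized by $G(\mathcal H)$, and fix a distribution on its coordinates. Every quorum contains more than a third of the voters, so some $h\in\mathcal H$ agrees with $f$ with probability at least $1/3$.

Take a realizable learner for $\mathcal H$ that attains error at most $1/2$, with probability at least $1/2$, from $m_1=O(d)$ examples. Draw $3m_1$ examples and run it on every subsequence of length $m_1$. With probability at least $1/2$, at least $m_1$ examples agree with $h$. The first $m_1$ of these are independent draws from an $\mathcal H$-realizable distribution. Hence, with probability at least $1/4$, one of the at most $2^{3m_1}$ outputs has accuracy at least $1/6$. In that event, validation on $O(m_1)$ fresh examples selects an output of accuracy at least $1/12$ with probability at least $1/2$.

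This is a weak learner with $m=O(d)$ and $\alpha=1/96$. Lemma 4 and (4) yield $d_{DS}(G(\mathcal H))=O(d\log^3(2d))$. ■

## 6. Closure Properties

From here on, $G$ is an arbitrary rule. Both characterizations use the following lemma.

**Lemma 8** *For all $d,k,s$ there is $n$ with the following property. Let $d_{DS}(\mathcal H)\le d$, and let $\mathcal Y_0$ be a set of $k$ labels. Every sequence of $n$ distinct points has a subsequence of length $s$ along which no $h\in\mathcal H$ contains, as a subsequence, a word $w\in\mathcal Y_0^{2d+2}$ with $w_{2i-1}\ne w_{2i}$ for all $i$.*

**Proof** Color each increasing $(2d+2)$-tuple by the set of words over $\mathcal Y_0$ that $\mathcal H$ realizes on it. Ramsey's theorem gives a monochromatic set of size $\max(s,3d+3)$. If a word $w$ as above occurs on one tuple of this set, it occurs on all of them.

Choose points $u_1<x_1<v_1<\dots<u_{d+1}<x_{d+1}<v_{d+1}$ in the set. For each $i$, use either $(u_i,x_i)$ or $(x_i,v_i)$ as the $i$-th pair of a tuple. The point $x_i$ then receives $w_{2i}$ or $w_{2i-1}$, as we choose. So $\mathcal H$ N-shatters $d+1$ points, a contradiction. ■

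### 6.1. Finitely many labels

**Proof** [Proof of Theorem 2] Let $k=|\mathcal Y|\ge2$.

$(1\Rightarrow2)$. Suppose that each column changes at most $t$ times and the outcome changes at least $2n$ times. There are $n$ disjoint pairs of consecutive rows with different outcomes. Choosing one row from each pair gives an admissible matrix whose columns lie in the class $\mathcal C$ of words with at most $t$ changes. Thus $G(\mathcal C)$ N-shatters $n$ points. The class $\mathcal C$ has at most $k(mk)^t$ patterns on any $m$ points, so its DS dimension is bounded in terms of $k$ and $t$. Hence $n$ is bounded.

$(2\Rightarrow1)$. Let $d_{DS}(\mathcal H)\le d$, and take $s$ from item 2 with $t=2d$. Suppose that $G(\mathcal H)$ N-shatters sufficiently many points. Lemma 8 gives $s+2$ of them along which each $h\in\mathcal H$ changes at most $2d$ times. Shattering provides a concept that changes $s+1$ times along these points, a contradiction. So $d_N(G(\mathcal H))$ is bounded in terms of $G$ and $d$. By Natarajan's lemma, so is $d_{DS}(G(\mathcal H))$.

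$(1\Rightarrow3)$. Choose $d'=O(d\log(dk))$ such that $2^m>(mk^2)^{6d}$ for all $m>d'$. Set
$$n=\max(2k,\Phi_G(d')+1),\qquad\gamma=1/(2n^2).\tag{5}$$
Suppose that an admissible matrix of dimension at most $d$ violates item 3. By the minimax theorem, there is a distribution on pairs of rows with different outcomes such that each column separates the pair with probability less than $\gamma$.

Draw $n^2$ independent pairs. Let $E$ be the event that some column separates at least $5d$ of the first $n$ pairs. Given such a column, it separates none of the remaining pairs with probability at least $1/2$.

Now condition on the pairs drawn, and order them at random. By Natarajan's lemma, the columns define at most $(2n^2k^2)^d\le n^{4d}$ different sets of separated pairs. A given set of size at least $5d$ falls within the first $n$ positions with probability at most $n^{-5d}$. Thus $\mathbb P(E)\le2n^{-d}<1$.

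Fix $n$ pairs of which each column separates fewer than $5d$. Let $\mathcal C\subseteq\mathcal Y^n$ consist of the words within Hamming distance $5d$ of some column restricted to the first rows of these pairs. This class has at most $(mk^2)^{6d}$ patterns on any $m$ points, so $d_{DS}(\mathcal C)\le d'$. Every choice of one row from each pair gives a matrix whose columns lie in $\mathcal C$. Hence $G(\mathcal C)$ N-shatters $n>\Phi_G(d')$ points, a contradiction.

$(3\Rightarrow4)$. For each label $y$, consider the binary matrix that indicates the entries equal to $y$. By Natarajan's lemma, its columns have VC dimension at most some $d_1=O(d\log(dk))$. Its rows therefore have VC dimension less than $2^{d_1+1}$ (Assouad, 1983).

The set of columns on which two rows disagree is a fixed Boolean combination of $2k$ such indicator rows. So the family of these sets has VC dimension at most some $d^*=d^*(d,k)$. For $k=2$ we may take $d^*=O(2^d)$. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) gives
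$$r=O\big((d^*/\gamma)\log(2/\gamma)\big)$$
columns that meet every such set of measure at least $\gamma$. These columns distinguish any two rows with different outcomes. Together with (5), this also proves the last sentence of the theorem.

$(4\Rightarrow1)$. If $d_{DS}(\mathcal H)\le d$, then $G(\mathcal H)$ realizes at most $k^{k^r}(nk^2)^{dr}$ total patterns on $n$ points. For large $n$ this is less than $2^n$, so these patterns contain no pseudo-cube. ■

**Corollary 9** *Let $G$ be a binary rule that preserves learnability. If $\mathcal H$ has finite VC dimension, then $G(\mathcal H)$ has a sample compression scheme of bounded size. If $\mathcal H$ has finite Littlestone dimension, so does $G(\mathcal H)$.*

**Proof** By item 4, every sample realizable by $G(\mathcal H)$ is realizable by the total class of all Boolean functions of $r$ members of $\mathcal H$. This class has finite VC dimension, and hence a bounded compression scheme (Moran and Yehudayoff, 2016). It is a finite union of compositions of $\mathcal H$ with fixed rules, so it has finite Littlestone dimension when $\mathcal H$ does (Alon et al., 2020). ■

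**Remark 10** The separation in item 3 does not by itself give a bound like Theorem 1, even when $\gamma$ is an absolute constant. Let $E$ be a family of binary codes of constant rate and relative distance. For $x\in\{0,1\}^m$ and a truth table $\phi:\{0,1\}^m\to\{0,1\}$, assign the outcome $\phi(x)$ to the profile $(E(x),E(\phi))$. Repeat the two parts so that they have equal length, using a different length for each $m$.

Distinct profiles disagree on a constant fraction of the voters. The coordinates of $E(x)$ and the two constants form a class of VC dimension at most $\log m+O(1)$. Its aggregate shatters $2^m$ points, so $\Phi_G$ grows at least doubly exponentially.

### 6.2. Infinitely many labels

**Proof** [Proof of Theorem 3] *Necessity.* Suppose that the condition fails for some $d,t$. For any $s$, take a violating matrix with outcomes $(01)^s$. For $f\in\{0,1\}^s$, form a matrix $M_f$ by choosing from the $i$-th pair the row with outcome $f(i)$. In each row, rename all labels other than its outcome to fresh labels, outside $\{0,1\}$ and used for no other $f$. By neutrality, $M_f$ is admissible with outcome $f$, and its dimension is at most $d$.

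Let $\mathcal H$ consist of the columns of all the matrices $M_f$. Then $G(\mathcal H)$ shatters $s$ points. Consider a pseudo-cube in a restriction of $\mathcal H$. If it uses a fresh label, fixing that coordinate to that label leaves a pseudo-cube realized within a single $M_f$. So its dimension is at most $d+1$. Otherwise it is a full Boolean cube. Every binary entry of a column is right, so no word of this cube contains $(01)^t$, and its dimension is less than $2t$. Thus $\Phi_G(\max(d+1,2t))\ge s$ for every $s$.

*Sufficiency.* Let $d_{DS}(\mathcal H)\le d$, and take $s$ from the condition with $t=d+1$. Suppose that $G(\mathcal H)$ N-shatters sufficiently many points. By neutrality, we may take the witnessing labels to be $0$ and $1$ at each point. Lemma 8 gives $2s$ points along which no hypothesis contains $(01)^{d+1}$. An ensemble with outcomes $(01)^s$ on these points contradicts the condition. Hence $d_N(G(\mathcal H))$ is bounded in terms of $d$ and $s$.

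Next fix a pseudo-cube realized by $G(\mathcal H)$. Only finitely many hypotheses are involved, so we may assume that $\mathcal H$ is finite. We use the one-inclusion predictor, as in Brukhim et al. (2022).

On any $d+1$ points, the restriction of $\mathcal H$ contains no pseudo-cube. We can therefore order its words by repeatedly deleting one that, for some $i$, has no remaining $i$-neighbor. On smaller sets, fix any order. Given $d$ examples and a test point, predict with the last word in the corresponding order that is consistent with the examples, and predict arbitrarily if there is none. Among any $d+1$ examples consistent with $\mathcal H$, at least one is predicted correctly from the others. For distinct points this follows from the deletion order, and for repeated points it is immediate.

Draw $2s$ independent examples labeled by an element of the pseudo-cube, and form the matrix of an ensemble that realizes it. Relabel the rows so that the outcomes are $(01)^s$. By the condition, some hypothesis is right on at least $d+1$ of the examples. Thus, for some ordered $(d+1)$-tuple of distinct indices, the last example is predicted correctly from the first $d$. By exchangeability and a union bound, the predictor has expected accuracy at least $(2s)^{-(d+1)}$. Lemma 4 now bounds the dimension of the pseudo-cube in terms of $d$ and $s$. ■

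As an illustration, alternate the profiles $(0,0,2,3)$ and $(2,3,1,1)$. Their plurality winners are $0$ and $1$, each with margin $1/4$, and no voter is right on both. The matrix has dimension at most two. By Theorem 3, plurality with margin $1/4$ does not preserve learnability. Using more voters, with the losing votes all distinct, gives the same conclusion for every margin below $1/2$.

This contradicts Corollary 18 of Brukhim, Hanneke and Moran (2023), and hence their Theorem 1 as stated. Equation (16) in the proof of their Lemma 20 requires every hypothesis to predict inside the learned list, which need not be the case.

In the other direction, the condition of Theorem 3 does not imply that any voter has constant accuracy.

**Proposition 11** *Over an infinite label set there is a neutral rule that preserves learnability and has the following property. For every $\epsilon>0$, there are an admissible matrix of dimension at most one and a distribution on its rows under which each column is right with probability at most $\epsilon$.*

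The proof is in Appendix C. We leave open the characterization of non-neutral rules over infinitely many labels.

## References

N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. *COLT*, 2020.

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS 2021*, 2022.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763, 2021.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

N. Brukhim, E. Hazan, S. Moran, I. Mukherjee, and R. Schapire. Multiclass boosting and the cost of weak learning. *NeurIPS*, 2021.

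N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

N. Brukhim, S. Hanneke, and S. Moran. Improper multiclass boosting. *COLT*, 2023.

H. Chen and R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 2015.

Z. Dvir. On the size of Kakeya sets in finite fields. *Journal of the AMS*, 2009.

Z. Dvir and A. Wigderson. Kakeya sets, new mergers, and old extractors. *SIAM Journal on Computing*, 2011.

Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing*, 2013.

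D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.

A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 1996.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. *ALT*, 2021.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 2004.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

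A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

H. Stichtenoth. *Algebraic Function Fields and Codes*. Springer, second edition, 2009.

## Appendix A. Missing proofs of Section 2

Suppose that $\Phi_G(d)=\infty$. Take classes $\mathcal H_n$ on disjoint domains with $d_{DS}(\mathcal H_n)\le d$ and $d_{DS}(G(\mathcal H_n))\ge n$. Extend each hypothesis by the label $0$ outside its own domain, and let $\mathcal H$ be the union. Then $d_{DS}(G(\mathcal H))=\infty$.

Every pseudo-cube contains a word with no zero entry, since zero entries can be changed one at a time. So a set DS-shattered by $\mathcal H$ lies within one domain. There, $\mathcal H$ restricts to $\mathcal H_n$ together with the zero function. Fixing one coordinate to a nonzero value leaves a pseudo-cube realized by $\mathcal H_n$. Hence $d_{DS}(\mathcal H)\le d+1$. The other direction of the equivalence in Section 2.2 is immediate. ■

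## Appendix B. Missing proofs of Section 4

**Proof** [Proof of Theorem 1, item 3] The space $L(3gQ_\infty)$ has dimension greater than $2g$. Since $Q_0$ is rational, Gaussian elimination on local expansions gives functions $u_1,\dots,u_{2g}$ in this space with vanishing orders $0\le o_1<\dots<o_{2g}$ at $Q_0$. By Riemann–Roch, we can choose
$$\phi_t\in L(2gQ_\infty+o_tQ_0)\setminus L(2gQ_\infty+(o_t-1)Q_0),$$
scaled so that $(\phi_tu_t)(Q_0)=1$.

For $f\in\{0,1\}^{2g}$, define
$$P_f=\sum_sf_su_s,\qquad R_{f,t}=\phi_t\Big(P_f-\sum_{s<t}f_su_s\Big).$$
Then $R_{f,t}\in L_g$ and $R_{f,t}(Q_0)=f_t$. Moreover, $R_{f,t}(Q_a)$ is determined by $a$, the field element $P_f(Q_a)$, and the prefix $(f_1,\dots,f_{t-1})$.

Take as domain the binary strings of length less than $2g$, viewed as the internal nodes of a complete binary tree. For each voter $((a,\ell),e)$ and each $y\in\mathbb F_q$, define a hypothesis as follows. At a node $x$ of length $t-1$, it computes
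$$\phi_t(Q_a)\Big(y-\sum_{s<t}x_su_s(Q_a)\Big).$$
It outputs the $\ell$-th bit of this element if $e=1$, and the complement of that bit if $e=0$. The resulting class $\mathcal H$ has at most $qT$ members, so its Littlestone dimension is at most $\log T+12$.

For a branch $f$, give each voter at place $Q_a$ its hypothesis with $y=P_f(Q_a)$. At the $t$-th node of the branch, the profile is $w^{R_{f,t}}$ as in (1), and its outcome is $f_t$. Thus $G(\mathcal H)$ shatters a tree of depth $2g=T/480$. ■

## Appendix C. Missing proofs of Section 6

**Proof** [Proof of Proposition 11] For $n\ge2$, call a nonempty set $A\subseteq[n]$ *thin* if $|A|\le\min A$. Take one voter for each ordered pair $(A,B)$ of thin sets. The number of voters determines $n$.

A profile has *type* $i\in[n]$ if the voters with $i\in A\cup B$ all vote for one label $z$, and the others vote for distinct labels different from $z$. The rule is defined on these profiles and outputs $z$, the only repeated label. It is neutral.

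Consider an admissible matrix with outcomes $(01)^s$, where $s=t^3$, and fix a type for each row. Classify its $s$ consecutive pairs of rows by $(\min(i,t),\min(i',t))$, where $i,i'$ are their types. Some $t$ pairs fall in one class. The types of their first rows form a thin set, since they are either all equal or all at least $t$. The same holds for their second rows. One voter is therefore right on all $t$ pairs, and Theorem 3 shows that the rule preserves learnability.

Now take one row of each type, with all losing entries of the matrix distinct. A losing entry identifies its column, and each row has just one winning label, so the matrix has dimension at most one. Give the row of type $i$ probability proportional to $1/i$. Every thin set satisfies $\sum_{i\in A}1/i\le1$. Hence each voter is right with probability at most $2/\ln n$, which tends to zero. ■
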